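\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\biboptions{comma,round,authoryear}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NW}{\widetilde{W}}

\begin{document}
\begin{frontmatter}
\title{\textbf{Bivariate Excess Wealth Transforms of Linear Combinations: One Outcome Quantile Characterizes Normality among Regular Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized Bivariate Excess Wealth Transform (BEWT) of Sunoj and Babu compares the excess wealth of an outcome, given that a second variable is large, with its excess wealth in the whole population. We ask when this ratio stays on one side of unity for all pairs of linear combinations of a random vector. We consider regular vectors, whose densities are positive and continuous on an open convex set, vanish elsewhere, and obey a polynomial tail bound that permits infinite variance. Fix any one quantile level of the outcome, and let the conditioning level and the weights, of either sign, vary. We prove that the ratio never exceeds unity if and only if the vector is normal. For every other regular vector it takes values on both sides of unity, even where the two tail events are arbitrarily close to independent. This is a converse to the classical fact that truncation contracts a normal distribution, and it yields a second characterization in terms of measurement error. We also show that no finite set of pairs of quantile levels suffices.
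\end{abstract}

\begin{keyword}
Excess Wealth Transform \sep Conditional quantile function \sep Truncation \sep Normal distribution \sep Stein identity.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Selecting a subpopulation changes the spread of the characteristics observed in it. Whether the spread rises or falls is a basic question in the study of earnings under self-selection \citep{HH}. It arises again when a portfolio is examined under a stress scenario, or a lifetime is examined given that another component survives. A measure of spread suited to upper tails is the excess wealth transform (EWT) of \citet{FKM} and \citet{SS}. For a continuous random variable $Y$ with finite mean and quantile function $Q$, it is
\begin{equation}\label{ewt}
W(u)=\E\,[Y-Q(u)]_+,\qquad 0<u<1.
\end{equation}
The quotient $W(u)/(1-u)$ is the mean residual quantile function of $Y$. When $Y$ is a loss, it is the expected shortfall minus the value-at-risk at level $u$.

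A multivariate version of \eqref{ewt} was studied by \citet{FPR}. Building on the bivariate quantile functions of \citet{VN}, \citet{SB} defined a bivariate excess wealth transform (BEWT) whose components are the EWTs of each variable given that the other exceeds a quantile. Dividing by the marginal EWT gives their normalized BEWT. It equals one under independence, and they use its departure from unity to measure the effect of conditioning. Their application concerns household net wealth and income.

Both of these variables are linear combinations of more basic quantities, net wealth being assets minus liabilities. In standard models the normalized BEWT of the given coordinates lies on one side of unity: below it for Gumbel's bivariate exponential distribution, and above it for the bivariate Lomax distribution. One may ask whether such a sign can belong to the distribution itself and not merely to a choice of coordinates. \emph{For which random vectors does the normalized BEWT stay on one side of unity for every pair of linear combinations?}

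Normal vectors have this property. Restricting a normal distribution to a convex set reduces its covariance matrix \citep{BL,KP}, and the restricted distribution is a contracted image of the original one \citep{Caf}. \citet{JP} computed the covariance matrices of elliptical vectors conditioned on a linear combination. Other measures of conditional dispersion are considered for normal vectors in the recent preprint \citetalias{Rig}. These works start from a normal or elliptical model. In the other direction, \citet{HJS} characterized the normal distribution within a strongly log-concave class by equality in a covariance bound, and \citet{Berk} characterized it by independence of linear combinations in every coordinate system. We know of no earlier characterization based on an inequality for the excess wealth at a single level. Such an inequality does not order variances, so covariance arguments do not apply to it.

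We answer the question for regular vectors, that is, vectors with a positive continuous density on a convex support and a polynomial tail bound (Definition~\ref{reg}). Fix a single quantile level of the outcome. If the normalized BEWT stays on one side of unity for all conditioning levels and all pairs of linear combinations, with weights of either sign, then the vector is normal. No symmetry, log-concavity or second moment is assumed. The proof examines the configurations in which the two tail events are independent. There the inequality must be an equality, and the resulting first-order conditions lead to a Stein identity for every linear combination.

The rest of the paper is arranged as follows. Section 2 gives the definitions and some examples. Section 3 describes how the EWT changes when the weights are rotated, and treats the normal case. The characterizations are proved in Section 4. Section 5 shows that they fail for any finite set of pairs of quantile levels.

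\section{Bivariate excess wealth transform of linear combinations}

Let $X$ be an absolutely continuous random vector in $\R^n$, $n\ge2$, with finite mean. For linearly independent $a,b\in\R^n$, call $Y_1=a\cdot X$ the outcome and $Y_2=b\cdot X$ the conditioning variable. Denote their quantile functions by $Q_1,Q_2$. Let $Q_{12}(\cdot,u_2)$ be the quantile function of $Y_1$ given $Y_2>Q_2(u_2)$.

\begin{defi}
For $u_1,u_2\in(0,1)$, let $W_1$ be the EWT of $Y_1$ and put
\[
W_{12}(u_1,u_2)=\E\big[\{Y_1-Q_{12}(u_1,u_2)\}_+\,\big|\,Y_2>Q_2(u_2)\big].
\]
The \emph{normalized BEWT} of the pair $(a,b)$ is
\[
\NW^{a,b}(u_1,u_2)=\frac{W_{12}(u_1,u_2)}{W_1(u_1)}.
\]
\end{defi}

This is the first component of the transform of \citet{SB}, applied to real-valued variables. The second component is obtained by interchanging $a$ with $b$ and $u_1$ with $u_2$, so it needs no separate treatment. The ratio is unchanged if $X$ is translated or if $a$ and $b$ are multiplied by positive constants. Replacing $b$ by $-b$ selects a lower tail of $b\cdot X$.

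When $Q_{12}(\cdot,u_2)$ is continuously differentiable, with derivative $q_{12}(\cdot,u_2)$,
\begin{equation}\label{qd}
W_{12}(u_1,u_2)=\int_{u_1}^1(1-p)\,q_{12}(p,u_2)\,dp .
\end{equation}
We measure the dependence between the two tail events by
\[
D^{a,b}(u_1,u_2)=P\{Y_1>Q_1(u_1),\,Y_2>Q_2(u_2)\}-(1-u_1)(1-u_2).
\]

\begin{defi}\label{reg}
The vector $X$ is \emph{regular} if it has a density $f$ that is positive and continuous on an open convex set $K\subseteq\R^n$, vanishes outside $K$, and satisfies
\[
f(x)\le C(1+|x|)^{-n-1-\delta}
\]
for some $C,\delta>0$.
\end{defi}

Nonsingular normal vectors are regular, as are the vectors in the following examples. A regular vector has a finite mean, but its variances may be infinite.

\begin{ex}
Take $a=(1,0)$ and $b=(0,1)$. For Gumbel's survival function $\exp(-\lambda_1x_1-\lambda_2x_2-\gamma x_1x_2)$, with $\lambda_1,\lambda_2>0$ and $0<\gamma<\lambda_1\lambda_2$, Example 2.1 of \citet{SB} gives
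\[
\NW^{a,b}(u_1,u_2)=\frac{\lambda_1\lambda_2}{\lambda_1\lambda_2-\gamma\log(1-u_2)}<1 .
\]
For the Lomax survival function $(1+x_1/\beta_1+x_2/\beta_2)^{-\alpha}$, with $\alpha>1$, conditioning on $X_2>Q_2(u_2)$ multiplies the scale of $X_1$ by $(1-u_2)^{-1/\alpha}$. Hence
\[
\NW^{a,b}(u_1,u_2)=(1-u_2)^{-1/\alpha}>1.
\]
(Their Example 2.2 conditions on the value of $X_2$, and so has a different formula.)
\end{ex}

\begin{ex}
Let $X_1,X_2$ be independent standard exponential variables and $a=(1,0)$. For $b=(0,1)$ the ratio is identically one. For $b=(1,1)$, write $t=Q_2(u_2)$ and $r=(1-u_1)(1+t)$. The conditional density of $X_1$ is proportional to $e^{-\max(x,t)}$, which gives
\[
\NW^{a,b}(u_1,u_2)=\tfrac12\,(r+r^{-1})>1\qquad\text{whenever } r>1.
\]
For $b=(-1,-1)$ the conditional density is proportional to $e^{-x}-e^{-t'}$ on an interval $(0,t')$. Its hazard rate exceeds one, so $\NW^{a,b}<1$. Thus both signs occur at every level $u_1$.
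\end{ex}

\section{Fundamental Properties under Changes of the Weights}

\begin{lem}\label{closure}
Let $X$ be regular.
\begin{enumerate}
\item[(a)] Every affine image of $X$ of rank two in $\R^2$ is regular. So is $X$ conditioned on an open half-space of positive probability.
\item[(b)] For $a\ne0$ and $u\in(0,1)$, there is exactly one $t$ with $P(a\cdot X\le t)=u$, and the hyperplane $a\cdot x=t$ meets $K$.
\end{enumerate}
\end{lem}

\begin{proof}
Regularity is preserved by invertible affine maps, so for the first claim it suffices to project on the first two coordinates. The marginal density satisfies the required bound. It is positive on the projection of $K$ and vanishes elsewhere. A fibre that meets $K$ intersects $\partial K$ in a null subset of that fibre, so dominated convergence gives continuity on the projection of $K$. Conditioning replaces $K$ by its intersection with the half-space. Part (b) follows because $f$ is positive on the open convex set $K$ and zero outside it.
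\end{proof}

Now let $X$ be regular in $\R^2$ and fix $u\in(0,1)$. Let $J$ be the rotation through $\pi/2$, and put
\[
\ell_\theta=(\cos\theta,\sin\theta),\qquad \ell'_\theta=J\ell_\theta .
\]
Denote by $Q_\theta$ the $u$th quantile of $\ell_\theta\cdot X$ and by $W_\theta$ its EWT at $u$. Let $B_\theta$ be the half-plane $\{x:\ell_\theta\cdot x>Q_\theta\}$. We identify a subset of the plane with the event that $X$ belongs to it.

Let $\sigma_\theta$ be the probability measure on the line $\partial B_\theta$ whose density with respect to length is proportional to $f$. Define
\[
H_\theta=\frac1{1-u}\int_{\partial B_\theta}f,\qquad
z_\theta=\int x\,d\sigma_\theta(x),\qquad
m_\theta=\E[X\mid B_\theta].
\]
Here $H_\theta>0$ is the hazard quantile function of $\ell_\theta\cdot X$ at $u$. The next lemma is a form of the known sensitivity formulas for value-at-risk and expected shortfall \citep{GLS,Tas}. We prove it under our assumptions. Primes denote derivatives in $\theta$.

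\begin{lem}\label{deriv}
The functions $Q_\theta$, $m_\theta$ and $W_\theta$ are continuously differentiable. If $g$ is continuous and $g(x)=O(1+|x|)$, then
\begin{equation}\label{move}
\frac{d}{d\theta}\,\E[g(X)\mid B_\theta]
=H_\theta\int g(x)\;\ell'_\theta\cdot(x-z_\theta)\,d\sigma_\theta(x).
\end{equation}
Moreover,
\begin{equation}\label{kappa}
m'_\theta=\kappa_\theta\,\ell'_\theta,\qquad
\kappa_\theta=H_\theta\int\{\ell'_\theta\cdot(x-z_\theta)\}^2\,d\sigma_\theta(x)\in(0,\infty),
\end{equation}
and
\begin{equation}\label{grad}
(1-u)(m_\theta-z_\theta)=W_\theta\,\ell_\theta+W'_\theta\,\ell'_\theta .
\end{equation}
\end{lem}

\begin{proof}
Put $\psi=gf$ and $G(\theta,t)=\int_{\ell_\theta\cdot x>t}\psi(x)\,dx$. Consider the open set of $(\theta,t)$ for which the line $\ell_\theta\cdot x=t$ meets $K$. We claim that $G$ is continuously differentiable there, with
\begin{equation}\label{Gder}
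\frac{\partial G}{\partial t}=-\int_\R\psi(t\ell_\theta+r\ell'_\theta)\,dr,\qquad
\frac{\partial G}{\partial\theta}=\int_\R r\,\psi(t\ell_\theta+r\ell'_\theta)\,dr .
\end{equation}
If $\psi$ were smooth with compact support, we could write
\[
G(\theta,t)=\int_t^\infty\!\!\int_\R\psi(s\ell_\theta+r\ell'_\theta)\,dr\,ds.
\]
On the integrand, $\partial_\theta$ acts as $s\,\partial_r-r\,\partial_s$, and \eqref{Gder} follows.

In general, $\psi(x)=O\{(1+|x|)^{-2-\delta}\}$ and $\psi$ is continuous off $\partial K$. A line meeting $K$ contains at most two points of $\partial K$. Mollifying and cutting off $\psi$ gives smooth compactly supported functions that obey a common bound of the same form and converge to $\psi$ off $\partial K$. Dominated convergence transfers the integrated form of \eqref{Gder} to $\psi$. It also shows that the right-hand sides are continuous. This proves the claim.

For $g=1$ we have $G(\theta,Q_\theta)=1-u$. By the implicit function theorem, $Q_\theta$ is continuously differentiable and $Q'_\theta=\ell'_\theta\cdot z_\theta$. The chain rule now gives \eqref{move}. Taking $g(x)=x$ gives \eqref{kappa}, because $x-z_\theta$ is parallel to $\ell'_\theta$ on $\partial B_\theta$. Finally,
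\[
W_\theta=(1-u)(\ell_\theta\cdot m_\theta-Q_\theta)=(1-u)\,\ell_\theta\cdot(m_\theta-z_\theta).
\]
Differentiate the middle expression and use $\ell_\theta\cdot m'_\theta=0$. This gives $W'_\theta=(1-u)\,\ell'_\theta\cdot(m_\theta-z_\theta)$, and hence \eqref{grad}.
\end{proof}

We next consider normal vectors. Write $\phi,\Phi$ for the standard normal density and distribution function, and put $\Lambda=(\log\Phi)''$. It is classical that $-1<\Lambda<0$ \citep{Sam}. The upper bound below is a one-dimensional case of the theorem of \citet{Caf}, and the argument is a one-dimensional form of the heat-flow proof of \citet{KM}.

\begin{thm}\label{normal}
Let $(Y_1,Y_2)$ be bivariate normal with correlation $\rho\in(-1,1)$, and fix $u_1,u_2\in(0,1)$. The normalized BEWT $\NW$ equals one at $\rho=0$, and decreases strictly as $\rho$ moves away from zero in either direction. For $\rho\neq0$,
\[
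\sqrt{1-\rho^2}<\NW<1.
\]
With $t=\Phi^{-1}(u_2)$, we have $\NW=1+\tfrac12\Lambda(-t)\rho^2+o(\rho^2)$ as $\rho\to0$.
\end{thm}

\begin{proof}
We may take the marginals to be standard. Put $\zeta=(\rho x-t)/\sqrt{1-\rho^2}$. Given $Y_2>t$, the variable $Y_1$ has density $\phi(x)\Phi(\zeta)/(1-u_2)$. The derivative in $\rho$ of the bivariate normal distribution function is its density \citep{Pla}. Hence the conditional distribution function of $Y_1$ has $\rho$-derivative
\[
-\frac{\phi(x)\phi(\zeta)}{(1-u_2)\sqrt{1-\rho^2}}.
\]
Evaluating $\zeta$ at $x=Q_{12}(p,u_2)$, we obtain
\[
\frac{\partial Q_{12}}{\partial\rho}=\frac{(\log\Phi)'(\zeta)}{\sqrt{1-\rho^2}},
\qquad
\frac{\partial\log q_{12}}{\partial\rho}=\frac{\rho}{1-\rho^2}\,\Lambda(\zeta),
\]
the second identity by differentiating the first in $p$.

At $\rho=0$, $q_{12}$ is the marginal quantile density $q_1$. So $q_{12}$ decreases strictly as $\rho$ moves away from zero, and $\sqrt{1-\rho^2}\,q_1<q_{12}<q_1$ for $\rho\ne0$. Also, $(q_{12}-q_1)/\rho^2$ is bounded in absolute value by $q_1$ and tends to $\frac12\Lambda(-t)q_1$. All the assertions follow from \eqref{qd} and dominated convergence.
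\end{proof}

\section{Characterizations of the Normal Distribution}

Fix $u=u_1\in(0,1)$. We work with the following condition.

\medskip
\noindent\textbf{Condition (C).} There is an $\varepsilon>0$ such that, on the set of all $(a,b,u_2)$ with $|D^{a,b}(u,u_2)|<\varepsilon$, either $\NW^{a,b}(u,u_2)\le1$ throughout or $\NW^{a,b}(u,u_2)\ge1$ throughout.
\medskip

The condition is preserved by invertible affine maps of $X$ and by linear maps onto $\R^2$. In the next three lemmas, $X$ is a regular vector in $\R^2$ with mean zero that satisfies (C). We omit the subscript $\theta$ when it is fixed.

\begin{lem}\label{contact}
Let $A$ be an open half-plane with $p=P(A)\in(0,1)$ that is independent of $B=B_\theta$. Put $c=m-z$. Then
\begin{equation}\label{con}
\sigma(A)=p,\qquad \E[X\mathbb I_A\mid B]=\int_A(x+c)\,d\sigma(x).
\end{equation}
\end{lem}

\begin{proof}
Let $A^*$ be the open half-plane opposite to $A$. By Lemma~\ref{closure}, both are conditioning events of the form $\{Y_2>Q_2(u_2)\}$, and both conditional distributions of $X$ are regular. We mark the quantities of Section 3 for these distributions with superscripts $A$ and $A^*$. The lines $\partial A$ and $\partial B$ are not parallel, since otherwise $A$ and $B$ could not be independent.

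Independence gives $Q^A_\theta=Q^{A^*}_\theta=Q_\theta$, and therefore
\begin{equation}\label{avg}
W_\theta=p\,W^A_\theta+(1-p)\,W^{A^*}_\theta .
\end{equation}
For $\vartheta$ near $\theta$, the covariance of the indicator of $B_\vartheta$ with that of $A$, or of $A^*$, is smaller than $\varepsilon$ in absolute value. By (C), the two functions
\[
\vartheta\mapsto W^A_\vartheta-W_\vartheta,\qquad
\vartheta\mapsto W^{A^*}_\vartheta-W_\vartheta
\]
are both non-positive, or both non-negative, near $\theta$. By \eqref{avg}, both vanish at $\theta$. Each has a local extremum there, so their derivatives vanish too. Applying \eqref{grad} to the three distributions gives
\begin{equation}\label{cc}
m^A-z^A=m^{A^*}-z^{A^*}=c .
\end{equation}

Since $P(A\mid B)=p$, we have $m=p\,m^A+(1-p)\,m^{A^*}$. With \eqref{cc}, this gives
\[
z=p\,z^A+(1-p)\,z^{A^*}.
\]
On the other hand, $z^A$ and $z^{A^*}$ are the means of $\sigma$ conditioned on $A$ and on $A^*$, so
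\[
z=\sigma(A)\,z^A+\{1-\sigma(A)\}\,z^{A^*}.
\]
These two means are distinct, because $z^A\in A$ and $z^{A^*}\in A^*$. Thus $\sigma(A)=p$. Multiplying $m^A=z^A+c$ by $p$ gives the second identity in \eqref{con}.
\end{proof}

The half-planes in Lemma~\ref{contact} could, at first sight, have a different direction for each $p$. We show that they are parallel, which produces a linear combination independent of $B_\theta$. Put
\[
L_\theta=\ell_\theta\cdot X,\qquad Y_\theta=Jm_\theta\cdot X,\qquad S_\theta=\ell_\theta\cdot m_\theta .
\]
Since $S_\theta=\E[L_\theta\mid L_\theta>Q_\theta]$ and $\E L_\theta=0$, we have $S_\theta>0$. In particular, $m_\theta\neq0$.

\begin{lem}\label{parallel}
For every $\theta$ and every bounded Borel function $\varphi$,
\begin{align}
\E[\varphi(Y)\mid B]&=\int\varphi(Jm\cdot x)\,d\sigma(x)=\E\,\varphi(Y),\label{same}\\
\E[L\,\varphi(Y)\mid B]&=S\,\E\,\varphi(Y).\label{flat}
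\end{align}
\end{lem}

\begin{proof}
By \eqref{grad}, $\ell\cdot c>0$. Hence
\[
s(x)=\frac{\ell\cdot x-Q}{\ell\cdot c},\qquad y(x)=Jc\cdot x
\]
are affine coordinates on the plane. We have $s=0$ on $\partial B$, and translation by $c$ adds one to $s$ and preserves $y$. Under $\sigma$, the coordinate $y$ has a density that is positive and continuous on an open interval $I$ and zero elsewhere.

Fix $p\in(0,1)$. For each real $\beta$, take the half-plane $\{y-\beta s>t\}$ of probability $p$. The probability of its intersection with $B$ is continuous in $\beta$. Its limits as $\beta\to-\infty$ and $\beta\to+\infty$ are, respectively,
\[
\min(p,1-u)>p(1-u)\qquad\text{and}\qquad\max(0,p-u)<p(1-u).
\]
So one of these half-planes is independent of $B$. By Lemma~\ref{contact}, its threshold satisfies $\sigma(y>t)=p$. This relation is a bijection between $p\in(0,1)$ and $t\in I$. We thus obtain, for each $t\in I$, a half-plane
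\[
A_t=\{y-\beta_t s>t\}
\]
that is independent of $B$ and has probability $\sigma(y>t)$.

We claim that $\beta_t=0$. Fix $t$ and consider the affine function $k=y-\beta_t s-t$, which is positive exactly on $A_t$. For every $t'\in I$,
\[
\E[k(X)\mathbb I_{A_{t'}}\mid B]\le\E[k(X)\mathbb I_{A_t}\mid B].
\]
On $\partial B$ we have $k(x+c)=y(x)-\beta_t-t$. Applying \eqref{con} to $A_{t'}$ gives
\[
\E[k(X)\mathbb I_{A_{t'}}\mid B]=\int_{y>t'}(y-\beta_t-t)\,d\sigma .
\]
As a function of $t'$, the right-hand side is therefore maximal at $t'=t$. Its derivative there is $\beta_t$ times the positive density of $y$ under $\sigma$. This proves the claim.

Thus $A_t=\{y>t\}$, and $P(A_t)=P(A_t\mid B)=\sigma(A_t)$ for all $t\in I$. These probabilities take every value in $(0,1)$. Consequently $y$ has the same distribution under the law of $X$, under its conditional law given $B$, and under $\sigma$. Taking the scalar product of \eqref{con} with $\ell$ gives
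\[
\E[L\,\mathbb I_{A_t}\mid B]=(Q+\ell\cdot c)\,P(A_t)=S\,P(A_t).
\]
This proves \eqref{same} and \eqref{flat} with $Jc$ in place of $Jm$. Finally, $Jc\cdot m=\E[y(X)\mid B]=\E\,y(X)=0$, so $m$ is a nonzero multiple of $c$. The lemma follows.
\end{proof}

Rotating the weights turns Lemma~\ref{parallel} into an identity of the type introduced by \citet{Stein}.

\begin{lem}\label{stein}
Every linear combination of the components of $X$ has finite variance. As $\theta$ varies, $m_\theta/|m_\theta|$ takes every value on the unit circle. For every $\theta$ and every $\varphi(y)=e^{i\xi y}$ with $\xi\in\R$,
\begin{equation}\label{st}
\E[Y\varphi(Y)]=\E[Y^2]\;\E\Big[\Big(1-\frac LS\Big)\varphi'(Y)\Big].
\end{equation}
\end{lem}

\begin{proof}
By \eqref{same}, $Jm\cdot z=\E Y=0$. For $x\in\partial B$, write $x-z=r\ell'$. Then $Jm\cdot x=r\,Jm\cdot J\ell=rS$, that is,
\begin{equation}\label{rY}
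\ell'\cdot(x-z)=\frac{Jm\cdot x}{S}\qquad\text{on }\partial B.
\end{equation}
Together with \eqref{kappa} and \eqref{same}, this gives
\begin{equation}\label{var}
\E[Y^2]=\kappa S^2/H<\infty .
\end{equation}
Also $Jm\cdot m'=\kappa S>0$, so the polar angle of $m_\theta$ is strictly increasing. As $m_\theta$ is periodic and never zero, it points in every direction. The first two assertions follow.

Now consider
\[
\Gamma(\theta_1,\theta_2)=\E[\varphi(Y_{\theta_1})\mid B_{\theta_2}]-\E\,\varphi(Y_{\theta_1}),
\]
which vanishes on the diagonal by \eqref{same}. From \eqref{kappa} we have $dY_\theta/d\theta=-\kappa_\theta L_\theta$. Since $\E|X|<\infty$, the partial derivative $\partial_1\Gamma$ exists and is jointly continuous. On the diagonal, \eqref{flat} gives
\[
\partial_1\Gamma=-\kappa\big\{\E[L\varphi'(Y)\mid B]-\E[L\varphi'(Y)]\big\}
=-\kappa\,\E[(S-L)\varphi'(Y)].
\]
The derivative $\partial_2\Gamma$ exists by \eqref{move}. On the diagonal, \eqref{rY} and \eqref{same} give
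\[
\partial_2\Gamma=\frac HS\,\E[Y\varphi(Y)].
\]
One partial derivative being continuous, $\Gamma$ is differentiable. Hence $\partial_1\Gamma+\partial_2\Gamma=0$ on the diagonal. By \eqref{var}, this is \eqref{st}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $X$ be a regular random vector in $\R^n$, $n\ge2$, and fix any $u_1\in(0,1)$. Then
\[
\NW^{a,b}(u_1,u_2)\le1
\]
for all linearly independent $a,b\in\R^n$ and all $u_2\in(0,1)$ if and only if $X$ is normal. If $X$ is not normal then, for every $\varepsilon>0$, the ratio $\NW^{a,b}(u_1,u_2)$ takes both a value greater than one and a value less than one on the set of $(a,b,u_2)$ with $|D^{a,b}(u_1,u_2)|<\varepsilon$.
\end{thm}

\begin{proof}
Normal vectors satisfy the inequality by Theorem~\ref{normal}. All the remaining assertions follow once we show that (C) implies normality. A vector is normal if all its two-dimensional linear images are. By Lemma~\ref{closure}, we may therefore take $n=2$.

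After centring $X$, Lemma~\ref{stein} shows that its covariance matrix is finite. It is nonsingular because $X$ has a density. After a linear change of variables, we may assume that it is the identity, and apply the lemmas to the transformed vector.

Fix a unit vector $v$, and put $T=v\cdot X$ and $N=Jv\cdot X$. By Lemma~\ref{stein}, there are angles $\theta_+,\theta_-$ and numbers $\lambda_+,\lambda_->0$ such that
\[
m_{\theta_+}=\lambda_+v,\qquad m_{\theta_-}=-\lambda_-v .
\]
Then $Y_{\theta_\pm}=\pm\lambda_\pm N$. Expanding $\ell_{\theta_\pm}$ in the basis $v,Jv$ gives
\[
\frac{L_{\theta_\pm}}{S_{\theta_\pm}}=\pm\frac{T}{\lambda_\pm}+\alpha_\pm N
\]
for some real $\alpha_\pm$. After rescaling, \eqref{st} yields two identities for the same variable $N$:
\begin{equation}\label{two}
\E[Ne^{i\xi N}]=i\xi\,\E\Big[\Big(1\mp\frac T{\lambda_\pm}-\alpha_\pm N\Big)e^{i\xi N}\Big],\qquad\xi\in\R .
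\end{equation}
Subtracting them, we obtain
\[
\E\big[\{(\lambda_+^{-1}+\lambda_-^{-1})T+(\alpha_+-\alpha_-)N\}\,e^{i\xi N}\big]=0
\]
for $\xi\ne0$, and by continuity for $\xi=0$. The coefficient of $T$ is positive. By uniqueness of Fourier transforms, $\E[T\mid N]$ is a constant multiple of $N$. Since $\E[TN]=0$, it follows that $\E[T\mid N]=0$.

This holds for every $v$, which is the regression condition for spherical symmetry of \citet{Eat}. Directly, $\E[Te^{i\xi N}]=0$ says that the characteristic function of $X$ has zero derivative in the direction $v$ at the point $\xi Jv$. That function is therefore constant on circles about the origin. In particular, $\chi(\xi)=\E\,e^{i\xi N}$ is real. The first identity in \eqref{two} now reads
\[
-i\chi'(\xi)=i\xi\chi(\xi)-\alpha_+\xi\chi'(\xi).
\]
Its imaginary part is $\chi'(\xi)=-\xi\chi(\xi)$, so $\chi(\xi)=e^{-\xi^2/2}$. As $v$ was arbitrary, $X$ is normal.
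\end{proof}

\begin{cor}
Fix $u_1\in(0,1)$. No regular vector satisfies $\NW^{a,b}(u_1,u_2)\ge1$ for all $a,b,u_2$. For every regular non-negative vector, $\NW^{a,b}(u_1,u_2)-1$ takes both signs as $a,b,u_2$ vary.
\end{cor}

\begin{proof}
A nonsingular normal vector is not non-negative, and its normalized BEWT is less than one for correlated pairs. For all other regular vectors, apply Theorem~\ref{main}.
\end{proof}

In survey data the conditioning variable is often recorded with error. The theorem determines when such error always changes the BEWT in the same direction, upwards.

\begin{cor}
Let $X$ be regular, let $Z$ be an independent standard normal variable, and fix $u_1\in(0,1)$. Then $X$ is normal if and only if, for all linearly independent $a,b$, all $u_2\in(0,1)$ and all $\tau>0$, the value $W_{12}(u_1,u_2)$ for $(a\cdot X,\,b\cdot X+\tau Z)$ is at least its value for $(a\cdot X,\,b\cdot X)$.
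\end{cor}

\begin{proof}
If $X$ is normal, the error moves the correlation towards zero and leaves the outcome unchanged. So Theorem~\ref{normal} gives the inequality.

Conversely, let $t_\tau$ be the $u_2$th quantile of $Z+b\cdot X/\tau$. Then $t_\tau\to\Phi^{-1}(u_2)$ as $\tau\to\infty$. Given $Z+b\cdot X/\tau>t_\tau$, the vector $X$ has density
\[
f(x)\,\frac{1-\Phi(t_\tau-b\cdot x/\tau)}{1-u_2}.
\]
The fraction is bounded and tends to one. By dominated convergence and uniqueness of the $u_1$th quantile, the conditional EWT of $a\cdot X$ at $u_1$ tends to $W_1(u_1)$. The assumed inequality thus gives $\NW^{a,b}(u_1,u_2)\le1$, and Theorem~\ref{main} applies.
\end{proof}

\begin{rem}
The proof of Theorem~\ref{main} uses regularity to differentiate along quantile lines, and it uses both tails of each conditioning variable. We make no claim for arbitrary integrable densities, or for non-negative weights alone.
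\end{rem}

\section{Finite Sets of Quantile Levels}

Theorem~\ref{main} uses one value of $u_1$ and all values of $u_2$. The latter cannot be reduced to finitely many, even if further values of $u_1$ are allowed.

\begin{thm}
Let $n\ge2$ and let $\mathcal U\subset(0,1)^2$ be finite. There is a non-normal regular vector in $\R^n$, with a smooth, positive, spherically symmetric density, such that $\NW^{a,b}(u_1,u_2)\le1$ for all linearly independent $a,b$ and all $(u_1,u_2)\in\mathcal U$.
\end{thm}

\begin{proof}
For $(u_1,u_2)\in\mathcal U$, put
\[
s=\Phi^{-1}(u_1),\quad t=\Phi^{-1}(u_2),\quad A=\{x_2>t\},\quad B=\{x_1>s\}.
\]
Let $k$ be a smooth radial function on $\R^n$ with compact support, and let $k_2(x_1,x_2)$ be its integral over the other coordinates (with $k_2=k$ if $n=2$). For every pair in $\mathcal U$, require $k_2$ to integrate to zero against
\[
1,\quad \mathbb I_A,\quad \mathbb I_B,\quad \mathbb I_{A\cap B},\quad
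x_1\mathbb I_B,\quad x_1\mathbb I_{A\cap B},\quad x_2\mathbb I_{A\cap B},
\]
and require also that
\[
\int_t^\infty k_2(s,x_2)\,dx_2=\int_t^\infty x_2\,k_2(s,x_2)\,dx_2=0.
\]
These are finitely many homogeneous linear conditions on an infinite-dimensional space, so some $k\ne0$ satisfies them.

Let $\phi_n$ be the standard normal density on $\R^n$. For small $|\tau|$, the function $f_\tau=\phi_n+\tau k$ is a positive regular density. For $\tau\ne0$ it is not normal, since it differs from $\phi_n$ but agrees with it outside a compact set.

Fix $(u_1,u_2)\in\mathcal U$. The conditions on $k$ preserve the marginal quantiles $s,t$ and the marginal EWT $w=W_1(u_1)$. For $|\theta|\le\pi/2$, let $R_\tau(\theta)$ be the EWT at $u_1$ of $X_1\cos\theta+X_2\sin\theta$ given $X_2>t$, under $f_\tau$. By spherical symmetry, every value of $\NW^{a,b}(u_1,u_2)$ has the form $R_\tau(\theta)/w$.

The function $R_\tau(\theta)$ is jointly continuous, because the conditional quantiles are unique and the variables are uniformly integrable. For $|\theta|<\pi/2$ it is jointly smooth. Indeed, the conditional distribution function and the conditional expected excess over a threshold are smooth in $\tau$, $\theta$ and the threshold, so the implicit function theorem applies.

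Theorem~\ref{normal} with $\rho=\sin\theta$, together with continuity at the endpoints, gives
\[
R_0(0)=w,\qquad R_0'(0)=0,\qquad R_0''(0)=w\Lambda(-t)<0,
\]
and $R_0(\theta)<w$ for $0<|\theta|\le\pi/2$. At $\theta=0$, the conditions on $k$ preserve the conditional quantile $s$, the mean of $(X_1,X_2)$ on $A\cap B$, and its mean on $A\cap\partial B$. Applying \eqref{grad} to the distribution conditioned on $A$, we obtain
\[
R_\tau(0)=w,\qquad R_\tau'(0)=0 .
\]

Choose $\theta_0\in(0,\pi/2)$ so that $R_0''<0$ on $[-\theta_0,\theta_0]$. For small $|\tau|$ we still have $R_\tau''<0$ there, and hence $R_\tau\le w$ on this interval. On the compact set $\theta_0\le|\theta|\le\pi/2$, uniform convergence gives $R_\tau<w$ for small $|\tau|$. Since $\mathcal U$ is finite, one $\tau\ne0$ serves for all its elements.
\end{proof}

\defcitealias{Rig}{arXiv:2612.27119}
\end{document}
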